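# Correlation matrix of equi-correlated normal population: joint law of all the eigenvalues, and exact form of the scaling of the bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf C$ be the sample correlation matrix of $T$ observations from an $N$-dimensional normal population with equi-correlation coefficient $\rho>0$, and let $T/N\to Q$. Laloux et al. divide the non-leading eigenvalues of $\mathbf C$ by $1-\lambda_1(\mathbf C)/N$ and treat them as noise. We determine the joint law of all these eigenvalues in total variation. They are asymptotically independent of $\lambda_1(\mathbf C)$. Their density is that of a white Wishart spectrum of fixed trace, multiplied by $\exp(-\frac Q2(1-\rho)^2\sum x_j^2)$. Equivalently, with probability tending to one, they can be made to coincide with an explicit transform of a white Wishart spectrum. This transfers the laws of both edges and of all the spacings at once. We also treat $\rho=0$, every decay rate of $\rho$, and populations near the equi-correlated one. For the last, one statistic carries all the spectral information on the departure from equi-correlation.

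## 1. Introduction

A portfolio built from a large sample correlation matrix depends on which eigenvalues are discarded as noise. Laloux et al. (2000) proposed to remove the largest eigenvalue and to compare the others with a Marčenko–Pastur distribution of reduced scale. Eigenvalue clipping (Bun et al. 2017) rests on this comparison. Akama (2023) justified it for the histogram of an equi-correlated normal population. We ask how far the rescaled eigenvalues are from a pure noise spectrum when *every* function of them may be inspected.

We begin with the notation. For a sample of size $T$ in $\mathbb R^N$, let $\mathbf C$ be the sample correlation matrix and $\mathbf S$ the unbiased sample covariance matrix. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are in nonincreasing order, and $F^{\mathbf C}$ is the empirical spectral distribution. Let $\mathbf\Sigma_\rho=(1-\rho)I+\rho\mathbf 1\mathbf 1^\top$. The Marčenko–Pastur distribution function of index $Q$ and scale $\sigma^2$ is $\mathrm{MP}_{Q,\sigma^2}$, and $b_Q=(1+Q^{-1/2})^2$. The spectral, Frobenius and Euclidean norms are $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$. The total variation distance is $d_{TV}$. Throughout, $N,T\to\infty$ and $T/N\to Q\in(0,\infty)$.

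**Proposition 1.1** (Akama 2023). *For a normal population with correlation matrix $\mathbf\Sigma_\rho$ and fixed $\rho\in[0,1)$, almost surely, $\lambda_1(\mathbf C)/N\to\rho$ and $F^{\mathbf C}(x)-\mathrm{MP}_{T/N,\,1-\lambda_1(\mathbf C)/N}(x)\to0$ for $x\ne0$.*

Next we describe pure noise. Let $Z\in\mathbb R^{n\times m}$ have independent standard normal entries. Let $\mathcal W_{n,m}$ be the law of the eigenvalues $x=(x_1,\dots,x_n)$ of $nZZ^\top/\operatorname{Tr}ZZ^\top$. The $r=\min(n,m)$ positive eigenvalues have a density on $\{\sum x_j=n\}$ proportional to
$$\prod_{i<j\le r}(x_i-x_j)\prod_{j\le r}x_j^{(|m-n|-1)/2}.\tag{1.1}$$
Put
$$\zeta(x)=\frac m{2n}\Big(\sum_jx_j^2-n-\frac{n(n+1)}m\Big).\tag{1.2}$$

**Proposition 1.2** (Ledoit & Wolf 2002). *If $n\to\infty$ and $m/n\to Q$, then $\zeta\xrightarrow{D}\mathrm N(0,1)$ under $\mathcal W_{n,m}$.*

For $\theta\le0$, let $\mathcal W^\theta_{n,m}$ be the law whose density is proportional to (1.1) times $\exp(\frac{\theta m}{2n}\sum x_j^2)$. The *scaled bulk* of an $N\times N$ positive semidefinite matrix of trace $N$ is
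$$x_j=\frac{N-1}{N}\cdot\frac{\lambda_{j+1}}{1-\lambda_1/N}\qquad(1\le j\le N-1).\tag{1.3}$$
This is the scaling of Laloux et al., adjusted to have average one.

**Theorem 1.3.** *Let the population be normal with correlation matrix $\mathbf\Sigma_\rho$, where $\rho=\rho_N\ge0$ and $\limsup\rho<1$. Let $x$ be the scaled bulk of $\mathbf C$.*

1. *If $\rho=0$, the law of the $N$ eigenvalues of $\mathbf C$ is within $o(1)$ of $\mathcal W^{-1}_{N,T-1}$ in total variation.*
2. *If $N\rho\to\infty$, then*
$$d_{TV}\Big(\mathrm{Law}(\lambda_1(\mathbf C),x),\ \mathrm{Law}(\lambda_1(\mathbf C))\otimes\mathcal W^{-(1-\rho)^2}_{N-1,\,T-2}\Big)\to0 .$$
3. *Let $N\rho\to\infty$, and let $s_j$ be the eigenvalues of $ZZ^\top/(T-2)$ with $Z\in\mathbb R^{(N-1)\times(T-2)}$. There is a coupling such that, with probability tending to one,*
$$x_j=\frac{y_j}{\bar y}\quad\text{for all }j,\qquad\text{where }\ y_j=\frac{s_j}{1+(1-\rho)^2s_j/N}$$
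*and $\bar y$ is the average of the $y_j$.*

**Corollary 1.4.** *In the coupling of Theorem 1.3(3), uniformly in $i$ and $j$,*
$$x_j=s_j\big(1+O_P(1/N)\big),\qquad x_i-x_j=(s_i-s_j)\big(1+O_P(1/N)\big).$$
*In particular, with $\hat\sigma^2=1-\lambda_1(\mathbf C)/N$:*

1. *$T^{2/3}\sqrt Q\,(1+\sqrt Q)^{-4/3}\big(\lambda_2(\mathbf C)/\hat\sigma^2-b_{T/N}\big)$ converges to the real Tracy–Widom law.*
2. *If $T=N+1$, then $\mathrm P(N^2\lambda_N(\mathbf C)/\hat\sigma^2>t)\to e^{-t/2-\sqrt t}$ for $t>0$.*
3. *If $Q\ne1$, then $\sup|F^{\mathbf C}-\mathrm{MP}_{T/N,\hat\sigma^2}|=O_P(N^{-1+\epsilon})$ for every $\epsilon>0$.*

Earlier comparisons of $\mathbf C$ with $\mathbf S$ concern particular statistics. First-order limits are due to Jiang (2004) and El Karoui (2009), and for factor models to Akama & Tian (2024). For independent coordinates, the Tracy–Widom law is due to Bao et al. (2012) and Pillai & Yin (2012); see also Ma et al. (2026). Gao et al. (2017) treat linear statistics, and Morales-Jimenez et al. (2021) treat bounded supercritical spikes. As far as we know, no approximation of the joint eigenvalue law of $\mathbf C$ in total variation was available in this regime, even for $\rho=0$.

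For example, if $\rho=0$ and $T=N+2$, then $\mathbf C$ is uniform on the set of correlation matrices (see Hansen 2026). By Theorem 1.3(1), its eigenvalue density is asymptotically, in $L^1$, proportional to $\prod_{i<j}(x_i-x_j)\,e^{-\frac{N+1}{2N}\sum x_j^2}$ on the simplex.

Section 2 states a general form of Theorem 1.3. Section 3 applies it to the phase transition of $\lambda_1(\mathbf C)$. Section 4 states the underlying theorem, on Wishart matrices with prescribed diagonal. The proofs are in Sections 5–7. Normality is used throughout, and populations with several large factors are not covered.

## 2. From equi-correlated normal population to perturbed one-factor models

Let $[z]_\Lambda=\max(-\Lambda,\min(z,\Lambda))$, and let $\Phi$ be the standard normal distribution function.

**Definition 2.1.** Let $\mathrm P_N,\mathrm P'_N$ be probability measures, let $\zeta\xrightarrow D\mathrm N(0,1)$ under $\mathrm P_N'$, and let $\theta=\theta_N$ be bounded. We call $\mathrm P_N$ a *$\theta$-tilt of $\mathrm P_N'$ along $\zeta$* if
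$$\lim_{\Lambda\to\infty}\limsup_{N\to\infty}\sup_{|F|\le1}\Big|\mathrm E_{\mathrm P_N}F-\mathrm E_{\mathrm P'_N}\big[Fe^{\theta[\zeta]_\Lambda-\theta^2/2}\big]\Big|=0 .$$

This is Le Cam's local asymptotic normality. The following facts are immediate.

- (T1) One may change $\zeta$ by $o_P(1)$. The property passes to any statistic that determines $\zeta$ up to $o_P(1)$.
- (T2) Two $\theta$-tilts of the same law along the same $\zeta$ are within $o(1)$ in total variation.
- (T3) $\mathrm P_N$ and $\mathrm P'_N$ are mutually contiguous, and $d_{TV}(\mathrm P_N,\mathrm P_N')=2\Phi(|\theta|/2)-1+o(1)$. Under $\mathrm P_N$, $\zeta-\theta\xrightarrow D\mathrm N(0,1)$.

For an arbitrary population correlation matrix $\mathbf R$, define $\rho\ge0$ by $\lambda_1(\mathbf R)=(N-1)\rho+1$. The other eigenvalues then have average $1-\rho$.

**Assumption 2.2.** The population is normal, $\limsup\rho<1$, and
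$$\max_{j\ge2}\Big|\frac{\lambda_j(\mathbf R)}{1-\rho}-1\Big|=O(N^{-9/20}),\qquad V:=\sum_{j\ge2}\Big(\frac{\lambda_j(\mathbf R)}{1-\rho}-1\Big)^2=O(1).$$

Nothing is assumed about the eigenvectors of $\mathbf R$. The exponent $9/20$ is not optimized.

**Example 2.3.** The matrix $\mathbf\Sigma_\rho$ has $V=0$. By Weyl's inequalities, the assumption also holds if $\|\mathbf R-\mathbf\Sigma_{\rho_0}\|=O(N^{-1/2})$ for some $\rho_0\in[0,1)$. It holds as well for a standardized one-factor model whose squared loadings are $\rho_0+O(N^{-1/2})$.

**Theorem 2.4.** *Suppose Assumption 2.2, and put*
$$\theta=\frac{QV}2-(1-\rho)^2.$$
*Let $\mathbf S$ be formed from a normal population with covariance matrix $\mathbf\Sigma_\rho$.*

1. *The law of all the eigenvalues of $\mathbf C$ is a $\theta$-tilt of the law of all the eigenvalues of $N\mathbf S/\operatorname{Tr}\mathbf S$. The tilt is along $\frac Q2(\sum x_j^2-\mathrm{med})$, where $x$ is the scaled bulk and $\mathrm{med}$ is a median of $\sum x_j^2$ under the latter law.*
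2. *Let $N\rho\to\infty$. Then $\lambda_1(\mathbf C)$ and the scaled bulk $x$ of $\mathbf C$ are asymptotically independent in total variation. The law of $x$ is a $\theta$-tilt of $\mathcal W_{N-1,T-2}$ along $\zeta$.*

For $\mathbf R=\mathbf\Sigma_\rho$, the distance between the two laws in (1) is therefore $2\Phi((1-\rho)^2/2)-1+o(1)$, whatever $Q$ is. At the value $\rho\approx0.38$ reported by Akama (2023) for the S&P500, it is about $0.15$.

The theorem also shows how much a fit of the bulk can reveal about the population.

**Corollary 2.5.** *Suppose Assumption 2.2 and $N\rho\to\infty$. Take $n=N-1$ and $m=T-2$ in (1.2). The test that rejects equi-correlation when*
$$\zeta(x)+\big(1-\lambda_1(\mathbf C)/N\big)^2>z$$
*has asymptotic level $1-\Phi(z)$ and power $\Phi(QV/2-z)+o(1)$. No test of the same asymptotic level based on the eigenvalues of $\mathbf C$ has a larger asymptotic power.*

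Sum-of-squares tests of sphericity and of independence were studied by Ledoit & Wolf (2002) and Schott (2005). Onatski et al. (2013) obtained the limiting likelihood ratio for the eigenvalues of $\mathbf S$ against one subcritical spike, starting from the exact Wishart density.

## 3. Phase transition of the largest eigenvalue

Akama (2023) discussed a transition of $\lambda_1(\mathbf S)$ at $N\rho=Q^{-1/2}$. Our proofs place no restriction on the decay of $\rho$, and they give the following.

**Corollary 3.1.** *In the setting of Theorem 2.4, there is a coupling such that*
$$\max_{1\le j\le N}\big|\lambda_j(\mathbf C)-N\lambda_j(\mathbf S)/\operatorname{Tr}\mathbf S\big|=O_P(1/N).$$

If $N\rho$ is bounded, then $\operatorname{Tr}\mathbf S/N=1+O_P(1/N)$. Hence $\lambda_1(\mathbf C)$ inherits the limit laws of $\lambda_1(\mathbf S)$, whose scales are $N^{-2/3}$ or larger. These are the Tracy–Widom law below the threshold, the laws of Bloemendal & Virág (2013) in the critical window, and the normal law above the threshold (Paul 2007).

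## 4. Wishart matrix with prescribed diagonal

For $Y\in\mathbb R^{n\times m}$ with rows $y_i$, write $B=YY^\top$, and let $\zeta$ be (1.2) evaluated at the eigenvalues of $B$. Let $\sigma$ be the uniform law on the sphere $\|Y\|_F^2=n$. Under $\sigma$, the eigenvalues of $B$ have law $\mathcal W_{n,m}$.

Let $\Gamma$ be symmetric with $\operatorname{Tr}\Gamma=0$ and $\|\Gamma\|<1$. Let $\mu_\Gamma$ be the law on the product of the spheres $|y_i|^2=1+\Gamma_{ii}$ whose density with respect to the uniform law is proportional to $\exp(\frac m2\operatorname{Tr}\Gamma B)$. The laws $\mu_\Gamma$ and $\sigma$ are mutually singular.

Given an orthogonal projection $P$ of $\mathbb R^n$, call $F$ *invariant* if $F(OY)=F(Y)$ for every orthogonal $O$ with $OP=P$.

**Theorem 4.1.** *Let $n\to\infty$ and $m/n\to Q$, and let $P$ have fixed rank $K\ge0$. Suppose*
$$\|\Gamma\|_F=O(1),\quad\|\Gamma\|=O(n^{-9/20}),\quad\max_iP_{ii}\le n^{-2/5},\quad\|P\Gamma P\|_F=o(n^{-1/2}).\tag{4.1}$$
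*Then, on invariant events, $\mu_\Gamma$ is a $\theta$-tilt of $\sigma$ along $\zeta$, with $\theta=\frac Q2\|\Gamma\|_F^2-1$.*

The proof follows the path $\mu_{t\Gamma}$, $0\le t\le1$. We move the diagonal of $B$ by rotations, which invariant functions cannot detect. The rotations are chosen so that the resulting change of density is, up to a negligible term, a function of $\operatorname{Tr}B^2$.

The vector field is of the double bracket type of Brockett (1991). Integration by parts on the orthogonal group is the Schwinger–Dyson method (Collins et al. 2009). Approximate transport between eigenvalue ensembles was developed by Bekerman et al. (2015). Johnstone (2001) used the representation of a white Wishart matrix as a correlation matrix with independently rescaled rows.

## 5. Proof of Theorem 4.1

Put $c=n/m$, $\delta=n^{-9/20}$, $\eta=n^{-1/3}$, $\Pi=I-P$ and $M=B-I$. Write $\operatorname{dg}X$ for the vector of diagonal entries of $X$, and $\langle X,X'\rangle=\operatorname{Tr}X^\top X'$. Let $v=\operatorname{dg}\Gamma$ and $\mu_t=\mu_{t\Gamma}$. The support of $\mu_t$ is $\mathcal M_t=\{\operatorname{dg}M=tv\}$, on which $\operatorname{Tr}M=0$.

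All estimates are uniform in $t\in[0,1]$, and $n$ is large. An event is *overwhelming* if its complement has probability $O(n^{-D})$ for every $D$.

### 5.1. Concentration

**Lemma 5.1.** *Let $0\le\tau\le1$. The law on $\mathcal M_t$ with density proportional to $\exp(\frac{\tau m}2\langle\Gamma,B\rangle)$ satisfies*
$$\operatorname{Var}f\le\frac4m\,\mathrm E|\nabla f|^2,$$
*where the gradient is tangential. Under this law, $\mathrm E\|Y\|^2=O(1)$ and $\mathrm E\langle\Gamma,M\rangle^2=O(1)$.*

*Proof.* First let $y$ have a density proportional to $e^{by_1}$ on the unit sphere of $\mathbb R^m$. Write $y=(u,\sqrt{1-u^2}\,\omega)$. Then $\omega$ is uniform and independent of $u$. The negative logarithm of the density of $u$ has second derivative at least $(m-3)/(1-u^2)$. The inequality of Brascamp & Lieb (1976) for $u$, the spectral gap $m-2$ for $\omega$, and tensorization give a Poincaré constant at most $1/(m-3)$, for every $b$.

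We now use the decoupling of Bauerschmidt & Bodineau (2019). Let $A=m(\tau\Gamma+\|\Gamma\|I)$, so that $A\ge0$ and $\|A\|=o(m)$. Let $G$ be $A^{1/2}Y$ plus an independent standard normal matrix. The joint density is proportional to $\exp(-\frac12\|G\|_F^2+\langle A^{1/2}G,Y\rangle)$. Given $G$, the rows are independent and of the above type. Hence
$$\operatorname{Var}(f\mid G)\le\tfrac2m\mathrm E(|\nabla f|^2\mid G),\qquad\operatorname{Cov}(Y\mid G)\le\tfrac2mI.$$
So the negative log-density of $G$ has Hessian at least $1-2\|A\|/m\ge\frac12$. Also,
$$|\nabla_G\mathrm E(f\mid G)|^2\le\tfrac2m\|A\|\operatorname{Var}(f\mid G).$$
The Brascamp–Lieb inequality for $G$ and the law of total variance give the first assertion.

At $\tau=0$, $\mathrm E\|Y\|=O(1)$, by Jensen's inequality applied to a normal matrix given the directions of its rows. Moreover,
$$\frac d{d\tau}\mathrm E\|Y\|=\frac m2\operatorname{Cov}\big(\|Y\|,\langle\Gamma,B\rangle\big)\le4\big(\mathrm E\|\Gamma Y\|_F^2\big)^{1/2}=O(1+\mathrm E\|Y\|).$$
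Grönwall's inequality bounds $\mathrm E\|Y\|$, and hence $\mathrm E\|Y\|^2$. Thus $\operatorname{Var}\langle\Gamma,M\rangle=O(1/m)$. The mean of $\langle\Gamma,M\rangle$ is $t|v|^2$ at $\tau=0$, and its derivative in $\tau$ is $\frac m2\operatorname{Var}\langle\Gamma,M\rangle=O(1)$. ∎

For symmetric $H$, put
$$\Omega_H=\Pi[H,B]\Pi,\qquad\mathcal LH=[\Omega_H,B].$$
The vector field $Y\mapsto\Omega_HY$ annihilates smooth invariant functions and moves $B$ with velocity $\mathcal LH$. We have $\langle H',\mathcal LH\rangle=\langle\Omega_{H'},\Omega_H\rangle$. Define a symmetric $n\times n$ matrix $L$ by
$$Lk=\operatorname{dg}(\mathcal L\operatorname{diag}k)+n^{-1}\mathbf 1\mathbf 1^\top k .$$

**Lemma 5.2.** *For some constant $\kappa$, the following event is overwhelming under $\mu_t$:*
$$\|Y\|\le\kappa,\qquad L\ge\kappa^{-1}I,\qquad|\operatorname{dg}(PM)|\le\eta,\qquad\Big|v-\frac1{2c}\operatorname{dg}[[\Gamma,B],B]\Big|\le\eta.\tag{5.1}$$

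*Proof.* A Poincaré inequality implies exponential concentration of Lipschitz functions (Ledoux 2001, Chapter 3). So the first bound follows from Lemma 5.1.

Fix $i$, and let $Y_{(i)}$ be $Y$ with row $i$ set to zero. Condition on $Y_{(i)}$, and assume $\|Y_{(i)}\|\le\kappa$. The density of $y_i$ with respect to the uniform law is proportional to $e^{b\cdot y_i}$, with $|b|=O(m\delta)$. Its second moment under the uniform law is at most $\exp(O(n^{1/10}))$.

Under the uniform law, a $1$-Lipschitz function deviates from its mean by more than $n^{-2/5}$ with probability at most $2\exp(-\mathrm{const}\cdot n^{1/5})$. By the Cauchy–Schwarz inequality, such a function is within $n^{-2/5}$ of its *uniform* mean with overwhelming conditional probability. We apply this three times. Put $z=Y_{(i)}y_i$, so that $Me_i=z+tv_ie_i$.

(a) The $K$ coordinates of $Pz$ have uniform mean zero. Hence $|PMe_i|=O(n^{-2/5})$. Since
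$$|\operatorname{dg}(PM)|^2\le\sum_iP_{ii}|PMe_i|^2,$$
the third bound follows.

(b) The entry $\frac12[[\Gamma,B],B]_{ii}=(\Gamma M^2)_{ii}-(M\Gamma M)_{ii}$ is $O(\delta)$-Lipschitz in $y_i$. Up to $O(\delta^2)$, it is $v_i|z|^2-z^\top\Gamma z$ plus a term linear in $z$. Its uniform mean is therefore
$$cv_i-\frac{1+tv_i}m\operatorname{Tr}\big(\Gamma Y_{(i)}Y_{(i)}^\top\big)+O(\delta^2).$$
The trace here equals $\langle\Gamma,B\rangle+O(\delta)$ and is $O(\sqrt n)$. Thus, for all $i$,
$$\tfrac12[[\Gamma,B],B]_{ii}=cv_i-\langle\Gamma,B\rangle/m+O(\delta n^{-2/5}).$$
Summing over $i$ shows that the middle term is itself $O(\delta n^{-2/5})$. Since $\sqrt n\,\delta n^{-2/5}=n^{-7/20}$, the fourth bound follows.

(c) Let $g:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $[-a,a]$ and to $0$ outside $[-2a,2a]$. The function $n^{-1}\sum_jg(\sqrt m\,z_j)$ is $O(1/a)$-Lipschitz in $y_i$ and has uniform mean $O(a+1/n)$. So, for a small fixed $a$, each row of $B$ has at most $n/4$ entries of modulus below $a/\sqrt m$. For $k\perp\mathbf 1$, we use $\sum_{i,j}(k_i-k_j)^2=2n|k|^2$ and $(k_i-k_j)^2\le2k_i^2+2k_j^2$ to get
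$$\|[\operatorname{diag}k,B]\|_F^2=\sum_{i,j}B_{ij}^2(k_i-k_j)^2\ge\frac{a^2}m(2n-n)|k|^2.$$
By (a) and (4.1), $\|P[\operatorname{diag}k,M]\|_F=O(n^{-1/5})|k|$. Hence
$$k^\top Lk=\|\Omega_{\operatorname{diag}k}\|_F^2\ge(a^2c-o(1))|k|^2 .$$
Since $L\mathbf 1=\mathbf 1$, the second bound follows after enlarging $\kappa$. ∎

The set (5.1) in $\mathbb R^{n\times m}$ does not depend on $t$. On its $n^{-5}$-neighborhood the same bounds hold with $2\kappa$ and $2\eta$. Choose a smooth $\chi:\mathbb R^{n\times m}\to[0,1]$ that equals $1$ on (5.1), is supported in this neighborhood, and has $|\nabla\chi|=O(n^5)$.

Let $\tilde\mu_t$ be the probability measure proportional to $\chi^2\mu_t$. Denote its mean, variance and covariance by $\mathrm E_t$, $\operatorname{Var}_t$ and $\operatorname{Cov}_t$. It is within $O(n^{-D})$ of $\mu_t$ in total variation, for every $D$. If $f$ is smooth and bounded by a power of $n$ on the support of $\chi$, then Lemma 5.1 applied to $\chi f$ gives
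$$\operatorname{Var}_tf=O(n^{-1})\,\mathrm E_t|\nabla f|^2+o(1).\tag{5.2}$$
In particular, $\operatorname{Var}_t\zeta=O(1)$.

### 5.2. A rotation that moves the diagonal

Let $n'=n-K$. Let $(T_\alpha)$ be an orthonormal basis of the antisymmetric matrices $T$ with $T=\Pi T\Pi$. A direct computation gives
$$\sum_\alpha T_\alpha XT_\alpha=\tfrac12\big(\Pi X^\top\Pi-\operatorname{Tr}(\Pi X)\,\Pi\big).\tag{5.3}$$
Hence, for symmetric $X$,
$$\mathcal CX:=\sum_\alpha[T_\alpha,[T_\alpha,X]]=-\frac{n'-1}2(\Pi X+X\Pi)-\Pi X\Pi+\operatorname{Tr}(\Pi X)\,\Pi.\tag{5.4}$$

Let $\partial_\alpha$ be differentiation along the divergence-free field $T_\alpha Y$, and let $\mathcal D=\sum\partial_\alpha^2$. If $\varphi(B)$ has matrix gradient $H$, then $\Omega_H=\sum(\partial_\alpha\varphi)T_\alpha$, so $\operatorname{div}(\Omega_HY)=\mathcal D\varphi$. For constant $X$,
$$\mathcal D\langle X,M^j\rangle=\langle X,\mathcal CM^j\rangle=\langle\mathcal CX,M^j\rangle .$$

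We take
$$\tilde\Gamma=\Pi\Gamma\Pi+2(P\Gamma\Pi+\Pi\Gamma P),\qquad U=2\operatorname{Tr}(\Gamma^2M^2)-\operatorname{Tr}(\Gamma M\Gamma M),$$
$$\varphi=\frac{\langle\tilde\Gamma,M\rangle}{2c}+\frac{tU}{4c^2}.$$
Let $H_0$ be the matrix gradient of $\varphi$. On the neighborhood above, put
$$h=L^{-1}(v-\operatorname{dg}\mathcal LH_0),\qquad H=H_0+\operatorname{diag}h,\qquad\xi=\Omega_HY.$$
The vector $v-\operatorname{dg}\mathcal LH_0$ is orthogonal to $\mathbf 1$. Hence so is $h$, and
$$\operatorname{dg}\mathcal LH=v.\tag{5.5}$$

Each term of $\mathcal LH_0-[[\Gamma,B],B]/(2c)$ contains either two factors $\Gamma$, or a factor $\Gamma$ and a factor $P$. Its Frobenius norm is therefore $O(\delta)$. By (5.1),
$$|h|=O(\eta),\qquad\|H\|=O(\eta),\qquad\|H\|_F=O(1).\tag{5.6}$$

Define
$$s_t=\frac m2\langle\Gamma,B\rangle+\operatorname{div}\xi+\frac{tm}2\langle\Gamma,\mathcal LH\rangle .$$

**Lemma 5.3.** *For smooth invariant $F$,*
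$$\frac d{dt}\mathrm E_tF=\operatorname{Cov}_t\big(F,\ s_t+2\,\xi\cdot\nabla\chi/\chi\big).$$

*Proof.* Let $I_w(f)$ be the density at $w\in(0,\infty)^n$ of the image of $f(Y)\,dY$ under $Y\mapsto\operatorname{dg}B$. By polar coordinates, it is the average of $f$ over the product of spheres, times a smooth positive function of $w$. Let $X$ be a smooth compactly supported vector field. Integration by parts against test functions of $\operatorname{dg}B$ gives
$$I_w(\operatorname{div}X)=\sum_i\partial_{w_i}I_w(X\cdot\nabla B_{ii}).$$
Let $p_t=\chi^2\exp(\frac{tm}2\langle\Gamma,B\rangle)$ and $X=Fp_t\xi$. By (5.5) and $\xi\cdot\nabla F=0$,
$$\frac d{dt}I_{\mathbf 1+tv}(Fp_t)=I_{\mathbf 1+tv}\big(F\,[\partial_tp_t+\operatorname{div}(p_t\xi)]\big).$$
Now differentiate $\mathrm E_tF=I_{\mathbf 1+tv}(Fp_t)/I_{\mathbf 1+tv}(p_t)$. ∎

By Lemma 5.2, $\mathrm E_t(\xi\cdot\nabla\chi/\chi)^2=o(1)$. The main estimate is the following.

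**Lemma 5.4.** *Let $\gamma=\|\Gamma\|_F^2/(2c)$. Then $\operatorname{Var}_t(s_t-2t\gamma\zeta)\to0$.*

*Proof.* For functions on $\mathcal M_t$, write $f\equiv g$ if $\mathrm E_t|\nabla(f-g)|^2=o(n)$. By (5.2), it suffices to show $s_t\equiv2t\gamma\zeta$. A dot denotes the derivative along a unit tangent vector of $\mathcal M_t$. Thus $\|\dot M\|_F=O(1)$ and $\operatorname{dg}\dot M=0$. We use two elementary bounds.

- (W1) Consider a product of boundedly many factors $M,\Gamma,P$, with $j\ge1$ factors $\Gamma$. Its trace has gradient $O(\delta^{j-1})$. The gradient is $O(\delta^j)$ if $P$ occurs.
- (W2) The linear map $k\mapsto\operatorname{dg}(X\operatorname{diag}(k)X')$ has matrix $(X_{ij}X'_{ji})$. Its Frobenius norm is at most $\min(\|X\|_F\|X'\|,\ \|X\|\|X'\|_F)$.

Let $\partial_k$ be differentiation along $\Omega_{\operatorname{diag}k}Y$. Differentiating (5.5) gives $\partial_kh=L^{-1}Jk$, where
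$$Jk=-\operatorname{dg}\big((\partial_k\mathcal L)H+\mathcal L\,\partial_kH_0\big).$$
Hence $\operatorname{div}\xi=\mathcal D\varphi+h\cdot\operatorname{dg}\mathcal CM+\operatorname{Tr}(L^{-1}J)$. Put
$$q=\frac1n\operatorname{dg}\mathcal CM+\frac t{2c}\operatorname{dg}\mathcal L\Gamma.$$
Then
$$s_t=\operatorname{Tr}(L^{-1}J)+n\,h\cdot q+\frac{\langle n\Gamma+\mathcal C\tilde\Gamma,M\rangle}{2c}+\frac{tn}{2c}\langle\Gamma,\mathcal LH_0\rangle+\frac t{4c^2}\mathcal DU.\tag{5.7}$$
We treat the five terms in order.

*First term.* We have $\|\dot H_0\|_F=O(\delta^2)$ and $L\dot h=-\operatorname{dg}(\dot{\mathcal L}H+\mathcal L\dot H_0)$. By (5.6), $|\dot h|$ and $\|\dot H\|_F$ are $O(\eta)$.

Each product in $Jk$ contains $\operatorname{diag}k$ once, and contains either $H$ once or $\Gamma$ twice. Its other factors are bounded. By (W2) and (5.6),
$$\|J\|_F=O(1),\qquad\|\dot J\|_F=O(\eta),\qquad\|\dot L\|_F=O(1).$$
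So the gradient of the first term is $O(1+\sqrt n\,\eta)=o(\sqrt n)$.

*Second term.* By (5.4), on $\mathcal M_t$,
$$q=t\Big(\frac1{2c}\operatorname{dg}\mathcal L\Gamma-v\Big)+\operatorname{dg}(PM)+q',\qquad|q'|+|\dot q'|=O(n^{-1/2}).$$
By (5.1), $|q|=O(\eta)$. Since $|\operatorname{dg}(P\dot M)|\le\max_iP_{ii}^{1/2}\|\dot M\|_F$, we have $|\dot q|=O(n^{-1/5})$. So the gradient of the second term is $O(n\eta^2+n^{4/5}\eta)=O(n^{7/15})=o(\sqrt n)$.

*Third term.* By (5.4) and $\operatorname{Tr}\Gamma=0$,
$$n\Gamma+\mathcal C\tilde\Gamma=nP\Gamma P+K\,\Pi\Gamma\Pi+(K+1)(P\Gamma\Pi+\Pi\Gamma P)-\operatorname{Tr}(P\Gamma)\,\Pi.$$
Its Frobenius norm is $o(\sqrt n)$ by (4.1). So the third term is $\equiv0$.

*Fourth term.* Since $n\delta^2=o(\sqrt n)$, (W1) allows us to drop the traces with three factors $\Gamma$, and those with two factors $\Gamma$ and a factor $P$. Therefore
$$\frac{tn}{2c}\langle\Gamma,\mathcal LH_0\rangle\equiv\frac{tn}{4c^2}\|[\Gamma,M]\|_F^2=\frac{tn}{2c^2}\big(\operatorname{Tr}\Gamma^2M^2-\operatorname{Tr}\Gamma M\Gamma M\big).\tag{5.8}$$

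*Fifth term.* By (5.4) and (W1),
$$\mathcal D\operatorname{Tr}\Gamma^2M^2\equiv-n\operatorname{Tr}\Gamma^2M^2+\operatorname{Tr}(\Pi\Gamma^2)\operatorname{Tr}(\Pi M^2)\equiv-n\operatorname{Tr}\Gamma^2M^2+\|\Gamma\|_F^2\operatorname{Tr}M^2 .$$
Next,
$$\mathcal D\operatorname{Tr}\Gamma M\Gamma M=2\langle\Gamma M\Gamma,\mathcal CM\rangle+2\sum_\alpha\operatorname{Tr}\big(\Gamma[T_\alpha,M]\Gamma[T_\alpha,M]\big).$$
Since $\operatorname{Tr}\Pi M=-\operatorname{Tr}PM=O(1)$, the first part is $\equiv-2n\operatorname{Tr}\Gamma M\Gamma M$.

By (5.3), the sum over $\alpha$ is a combination, with bounded coefficients, of single traces covered by (W1) and of the products
$$(\operatorname{Tr}\Pi\Gamma M)^2\qquad\text{and}\qquad\operatorname{Tr}(\Pi\Gamma)\operatorname{Tr}(\Pi M\Gamma M).$$
Its gradient is $O(1+|\langle\Gamma,M\rangle|)$, so it is $\equiv0$ by Lemma 5.1. Thus
$$\mathcal DU\equiv-2n\big(\operatorname{Tr}\Gamma^2M^2-\operatorname{Tr}\Gamma M\Gamma M\big)+2\|\Gamma\|_F^2\operatorname{Tr}M^2 .$$

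In (5.7), the first part of this expression cancels (5.8). What remains is
$$s_t\equiv\frac{t\|\Gamma\|_F^2}{2c^2}\operatorname{Tr}M^2=2t\gamma\zeta+\text{constant}.\qquad∎$$

### 5.3. Integration along the path

Under $\mu_0$, $\mathrm E\operatorname{Tr}B^2=n+n(n-1)/m$, so $\mathrm E_0\zeta=-1+o(1)$. Lemmas 5.3 and 5.4 with $F=\zeta$ give $\frac d{dt}\mathrm E_t\zeta=O(1)$. Hence $\mathrm E_t\zeta$ is bounded, and $\zeta$ is tight under $\mu_\Gamma$.

Fix a smooth compactly supported $g$. For smooth invariant $F$ with $|F|\le1$, put $F_t=Fg(\zeta)e^{(1-t^2)\gamma\zeta}$. The same two lemmas give, uniformly in $F$,
$$\frac d{dt}\mathrm E_tF_t=-2t\gamma\,(\mathrm E_t\zeta)\,\mathrm E_tF_t+o(1).$$
Consequently,
$$\mathrm E_{\mu_\Gamma}[Fg(\zeta)]=Z_\Gamma\,\mathrm E_{\mu_0}[Fg(\zeta)e^{\gamma\zeta}]+o(1).\tag{5.9}$$
Here $Z_\Gamma=\exp(-\int_0^12t\gamma\,\mathrm E_t\zeta\,dt)$ is bounded above and below, and does not depend on $F$ or $g$. Approximation and averaging over the group extend (5.9) to measurable invariant $F$. It holds along every sequence satisfying (4.1), and so it is uniform in $\Gamma$ under given bounds in (4.1).

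Now $\sigma$ is the mixture of the laws $\mu_{\operatorname{diag}v'}$, where $(\mathbf 1+v')/n$ is Dirichlet with all parameters $m/2$. We have
$$\max_i|v_i'|=o_P(\delta),\qquad|v'|^2=2c+o_P(1),\qquad\operatorname{Cov}v'\le\tfrac2mI.$$
The last bound gives
$$\mathrm E\|P\operatorname{diag}(v')P\|_F^2\le\frac2m\sum_iP_{ii}^2=o(1/n).$$
So (5.9) applies with probability tending to one, and with $\gamma=1+o(1)$. Averaging over $v'$, we get
$$\mathrm E_\sigma[Fg(\zeta)]=Z'\,\mathrm E_{\mu_0}[Fg(\zeta)e^\zeta]+o(1),$$
with $Z'$ bounded above and below. Apply this with $Fe^{(\gamma-1)\zeta}$ in place of $F$, which is allowed because it is bounded where $g(\zeta)\ne0$. Comparison with (5.9) gives
$$\mathrm E_{\mu_\Gamma}[Fg(\zeta)]=\frac{Z_\Gamma}{Z'}\,\mathrm E_\sigma[Fg(\zeta)e^{\theta\zeta}]+o(1).$$
Take $F=1$ and let $g\uparrow1$. Tightness and Proposition 1.2 give $Z_\Gamma/Z'=e^{-\theta^2/2}+o(1)$. Letting $g\uparrow1$ for general $F$ completes the proof of Theorem 4.1. ∎

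## 6. Proof of Theorem 2.4

### 6.1. Separation of the factor

Put $\psi=1-\rho$, $n=N$, $m=T-2$, $c=N/m$ and $\delta=N^{-9/20}$. Let $\ell$ be $\sqrt{N\rho}$ times a leading unit eigenvector of $\mathbf R$. Then
$$\mathbf R=\ell\ell^\top+\Psi,\qquad\Psi=\psi(I+\Delta),$$
where $\Delta\ell=0$, $\operatorname{Tr}\Delta=0$, $\|\Delta\|=O(\delta)$ and $\|\Delta\|_F^2=V$. Also $\ell_i^2=\rho-\psi\Delta_{ii}$.

We may assume unit variances. Centering leaves $T-1$ independent observations, with a standard normal vector $f\in\mathbb R^{T-1}$ of factor values. Rotate $f$ onto the first axis. The data matrix, divided by $\sqrt m$, becomes $[u,W]$, where
$$u=\frac{|f|\ell+g}{\sqrt m},\qquad g=\Psi^{1/2}g^\circ,\qquad W=\frac{\Psi^{1/2}W^\circ}{\sqrt m}.$$
Here $f$, $g^\circ\in\mathbb R^N$ and $W^\circ\in\mathbb R^{N\times m}$ are independent and standard normal. Let $W_i$ be the rows of $W$, and put
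$$d_i=u_i^2+|W_i|^2,\qquad D=\operatorname{diag}(d_i),\qquad a=D^{-1/2}u,$$
$$\alpha=|a|^2,\qquad\tau=1-\alpha/N,\qquad Y=(\tau D)^{-1/2}W.$$
Then
$$\mathbf C=aa^\top+\tau B.\tag{6.1}$$

Given $u$ and all the $|W_i|$, the law of $Y$ is $\mu_\Gamma$. The diagonal entries of $\Gamma$ are $(1-a_i^2)/\tau-1$. Its other entries are those of $-\tau D^{1/2}\Psi^{-1}D^{1/2}$. The eigenvalues of (6.1) are invariant functions of $Y$ for $P=aa^\top/\alpha$.

Replace $\Psi$ by $\psi I$, and call the resulting first column $u^\circ$. By rotation invariance, the eigenvalues of $N\mathbf S/\operatorname{Tr}\mathbf S$ are distributed as those of
$$\alpha^\circ e_1e_1^\top+(1-\alpha^\circ/N)B,\qquad\alpha^\circ=\frac{N|u^\circ|^2}{|u^\circ|^2+\psi\|W^\circ\|_F^2/m},\tag{6.2}$$
where now $Y\sim\sigma$ is independent of $\alpha^\circ$.

**Lemma 6.1.** *The pair $(\Gamma,P)$ satisfies (4.1) with probability tending to one. Moreover,*
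$$\frac Q2\|\Gamma\|_F^2-1=\theta+o_P(1),\qquad\frac\alpha{\alpha^\circ}=1+o_P(N^{-1/2}).$$

*Proof.* Put $\phi=|f|/\sqrt m$, $\beta_i=|W_i|^2/\Psi_{ii}-1$ and $b_i=2\ell_ig_i/\sqrt m$. The vectors $\beta$ and $b$ are independent and centered, and their covariance matrices have norm $O(1/N)$.

With probability tending to one, $|\phi-1|$, $\max|\beta_i|$ and $\max|g_i|/\sqrt m$ are at most $\delta$, and the averages of $\beta$ and $b$ have modulus at most $\delta^2$. On this event,
$$d_i=1+\rho(\phi^2-1)+\psi\beta_i+b_i+O(\delta^2).\tag{6.3}$$
Expanding $1-a_i^2=|W_i|^2/d_i$ and $\Psi^{-1}$, we find $\tau=\psi+O(\delta)$ and
$$\Gamma=\Delta+\operatorname{diag}(\rho\beta-b)+\Gamma',\qquad\|\Gamma'\|=O(\delta^2).\tag{6.4}$$

The Gaussian Poincaré inequality shows that $|\beta|^2$ and $|b|^2$ have variances $O(1/N)$. Their means are $2c$ and $4c\rho\psi+o(1)$. The inner products between $\operatorname{dg}\Delta$, $\beta$ and $b$ are $O_P(N^{-1/2})$. Also $\|\Gamma'\|_F=o(1)$. Hence
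$$\|\Gamma\|_F^2=V+2c(\rho^2+2\rho\psi)+o_P(1)=V+2c(1-\psi^2)+o_P(1).$$
This gives the first two conditions of (4.1) and the value of $\theta$.

Let $\hat u=u/|u|$. We have $|u|^2=(N\rho+c\psi)(1+o_P(1))$ and $u_i^2=O(\rho+\delta)$. Hence $\max\hat u_i^2=O_P(\delta)$, which gives the third condition. We claim that
$$\hat u^\top\Delta\hat u,\qquad\sum_i\hat u_i^2\beta_i,\qquad\sum_i\hat u_i^2b_i\qquad\text{are }o_P(N^{-1/2}).\tag{6.5}$$
The first equals $g^\top\Delta g/(m|u|^2)=O_P(1/N)$. Given $u$, the second is centered with variance $O(\max\hat u_i^2/N)$. The third equals
$$\frac2{\sqrt m\,|u|^2}\Big(\phi^2\sum_i\ell_i^3g_i+\frac{2\phi}{\sqrt m}\sum_i\ell_i^2g_i^2+\frac1m\sum_i\ell_ig_i^3\Big).$$
The three terms in parentheses are $O_P((\rho+\delta)|\ell|)$, $O_P(|\ell|^2/\sqrt N)$ and $O_P(|\ell|/\sqrt N)$. Since $|\ell|^2=N\rho$, each is $o_P(1+|\ell|^2)$. This proves (6.5).

Since $|a/|a|-\hat u|=O(\delta)$, we have $\|P\Gamma P\|_F=|\hat u^\top\Gamma\hat u|+O(\delta^2)$. By (6.4) and (6.5), this is $o_P(N^{-1/2})$, which is the fourth condition.

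Finally, (6.3) and (6.5) give
$$\alpha=|u|^2\sum_i\frac{\hat u_i^2}{d_i}=\frac{N|u|^2}{|u|^2+\|W\|_F^2}\big(1+o_P(N^{-1/2})\big).$$
From $\Delta\ell=0$, $\operatorname{Tr}\Delta=0$ and $\|\Delta\|_F=O(1)$, we get
$$|u|^2-|u^\circ|^2=O_P(1/N),\qquad\|W\|_F^2-\psi\|W^\circ\|_F^2/m=O_P(N^{-1/2}).$$
The last assertion follows. ∎

**Lemma 6.2.** *The total variation distance between the laws of $\alpha$ and $\alpha^\circ$ tends to zero.*

*Proof.* Define $z$ by $|f|^2+|g^\circ|^2=(N+T-1)e^{z/\sqrt N}$. Its density converges in $L^1$ to a nondegenerate normal density. It is independent of $W^\circ$ and of the direction of $(f,g^\circ)$, and we condition on these.

Both $u$ and $u^\circ$ are then proportional to $e^{z/(2\sqrt N)}$, so
$$\frac d{dz}\sqrt N\log\alpha=\sum_i\frac{a_i^2}\alpha(1-a_i^2),\qquad\frac d{dz}\sqrt N\log\alpha^\circ=1-\frac{\alpha^\circ}N.$$
Both derivatives are positive. Both equal $\psi+o_P(1)$, uniformly for $z$ in compact sets. By Lemma 6.1, the two functions of $z$ differ by $o_P(1)$.

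So, after subtracting a common constant, both functions are $\psi z+o_P(1)$ in $C^1$ on compact sets. Since $\psi$ is bounded below, a change of variables shows that the conditional laws are within $o_P(1)$ in total variation. ∎

Apply Theorem 4.1 conditionally to (6.1), and then use Lemma 6.2. Under $\sigma$, the direction of $a$ is immaterial. We obtain:

(∗) *The joint law of $\zeta$ and the eigenvalues of (6.1) is a $\theta$-tilt, along $\zeta$, of the joint law of $\zeta$ and the eigenvalues of (6.2).*

### 6.2. Recovery of $\zeta$ from the eigenvalues

From now on we work with (6.2), and write $\alpha$ for $\alpha^\circ$ and $\tau=1-\alpha/N$. Its scaled bulk satisfies
$$\sum_jx_j^2=\Big(\frac{N-1}{N-\lambda_1}\Big)^2\big(\alpha^2+2\alpha\tau B_{11}+\tau^2\operatorname{Tr}B^2-\lambda_1^2\big).\tag{6.6}$$
Put $\nu=\sum_{j\ge2}B_{1j}^2$. We have $\|B\|=O_P(1)$ and
$$B_{11}=1+o_P(1),\qquad\nu=c+o_P(1),\qquad\operatorname{Tr}B^2/N=1+c+o_P(1).$$
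By passing to subsequences, we may assume that $N\rho$ has a limit in $[0,\infty]$.

Suppose the limit is finite. Then $\alpha$ converges in probability to a constant. So does $\lambda_1$, by the limit theorem of Baik & Silverstein (2006) for a bounded spike. By (6.6), $\sum x_j^2-\operatorname{Tr}B^2$ converges in probability to a constant.

Suppose $N\rho\to\infty$. Then $\alpha\to\infty$ in probability, and the Schur complement formula gives
$$\lambda_1=\alpha+\tau B_{11}+\tau^2\nu/\alpha+O_P(\alpha^{-2}).$$
Thus $N-\lambda_1=\tau(N-1+o_P(1))$. The second factor in (6.6) is $\tau^2(\operatorname{Tr}B^2-B_{11}^2-2\nu)+o_P(1)$. Hence
$$\sum_jx_j^2=\operatorname{Tr}B^2-1-2c+o_P(1).\tag{6.7}$$

In both cases, $\zeta=\frac Q2(\sum x_j^2-\mathrm{med})+o_P(1)$. By (∗) and (T1), Theorem 2.4(1) follows. In the second case, (6.7) also shows that $\zeta=\zeta(x)+o_P(1)$, where $\zeta(x)$ is (1.2) with $n=N-1$.

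### 6.3. Independence of the bulk and the largest eigenvalue

Fix a constant $\kappa>b_Q$. We use the following consequence of the Hoffman–Wielandt inequality and of concentration on Gauss space and on the sphere (Ledoux 2001).

(C) *Let $m/n\to Q$, and let $|k'|\le\epsilon$ on $[0,\kappa]$. Let $x$ have law $\mathcal W_{n,m}$, or be the spectrum of $ZZ^\top/m$. Then $\sum_jk(\min(x_j,\kappa))$ is sub-Gaussian about its mean, with variance parameter $O(\epsilon^2)$.*

Let $N\rho\to\infty$. Take a matrix that is uniform on the sphere of radius $\sqrt N$ in $\mathbb R^{N\times(m+1)}$. Given that its first column has squared length $\alpha$, its squared singular values are distributed as the eigenvalues of (6.2) given $\alpha$.

Without conditioning, these have law $\mathcal W_{N,m+1}$. Add or delete zeros so that there are $m+1$ of them. Given them, the squared length is $\sum_j\lambda_j\omega_j^2$, with $\omega$ uniform on the unit sphere of $\mathbb R^{m+1}$. Write this as
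$$\Xi+\omega_1^2(\lambda_1-\Xi),\qquad\Xi=\frac{\sum_{j\ge2}\lambda_j\omega_j^2}{1-\omega_1^2}\in[0,\lambda_2].$$
Here $\omega_1^2\sim\mathrm{Beta}(1/2,m/2)$ is independent of $\Xi$. So the density of the squared length at $\alpha\in(\lambda_2,\lambda_1)$ is a constant times
$$(\lambda_1-\alpha)^{m/2-1}\,\mathrm E\Big[\Big(\frac{\lambda_1-\Xi}{\alpha-\Xi}\Big)^{1/2}(\lambda_1-\Xi)^{-m/2}\Big].$$

If $x_1\le\kappa$, the first factor inside the expectation is $(\lambda_1/\alpha)^{1/2}(1+O(1/\alpha))$. For positive definite $A$, the average of $(\omega^\top A\omega)^{-m/2}$ over the unit sphere of $\mathbb R^m$ is $(\det A)^{-1/2}$. Hence
$$\mathrm E(\lambda_1-\Xi)^{-m/2}=\prod_{j=2}^{m+1}(\lambda_1-\lambda_j)^{-1/2}.$$

Multiply by the density (1.1) of $\mathcal W_{N,m+1}$, and change variables to $(\lambda_1,x)$. Given $\alpha$, $\lambda_1$ and the event $x_1\le\kappa$, the density of $x$ with respect to $\mathcal W_{N-1,m}$ is proportional to
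$$\big(1+O(1/\alpha)\big)\,1_{x_1\le\kappa}\prod_j\Big(1-\frac{N-\lambda_1}{N-1}\cdot\frac{x_j}{\lambda_1}\Big)^{1/2}.$$
By (C) with $\epsilon=O(1/\alpha)$, this density tends to $1$ in $L^1$, uniformly in $\lambda_1\ge\alpha$ as $\alpha\to\infty$.

Weyl's inequalities give $\lambda_2\le\tau\|B\|$ and $N-\lambda_1\ge\tau(N-\|B\|)$. So $x_1\le\kappa$ with probability tending to one.

Therefore, for (6.2), the law of $(\lambda_1,x)$ is within $o(1)$ of $\mathrm{Law}(\lambda_1)\otimes\mathcal W_{N-1,m}$. By Section 6.2, the tilt in (∗) acts only on the second factor. This completes the proof of Theorem 2.4. ∎

## 7. Proofs of Theorem 1.3 and the corollaries

**Lemma 7.1.** *Let $m/n\to Q$, and let $\theta$ be bounded.*

1. *If $\theta\le0$, then $\mathcal W^\theta_{n,m}$ is a $\theta$-tilt of $\mathcal W_{n,m}$ along $\zeta$.*
2. *Let $s$ be the spectrum of $ZZ^\top/m$, let $n\epsilon=\theta+o(1)$, and put $y_j=s_j/(1-\epsilon s_j)$. Then the law of $y/\bar y$ is a $\theta$-tilt of $\mathcal W_{n,m}$ along $\zeta$.*

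*Proof.* (1) Replace $x_j$ by $\min(x_j,\kappa)$ in (1.2), and call the result $\zeta'$. Then $\zeta'\le\zeta$, with equality with probability tending to one. By (C), $\mathrm Ee^{2\theta\zeta}\le\mathrm Ee^{2\theta\zeta'}=O(1)$. So $e^{\theta\zeta}$ is uniformly integrable, and Proposition 1.2 gives the assertion.

(2) The density of the positive $s_j$ is proportional to (1.1) times $e^{-m\sum s_j/2}$. We have
$$s_j=\frac{y_j}{1+\epsilon y_j},\qquad s_i-s_j=\frac{y_i-y_j}{(1+\epsilon y_i)(1+\epsilon y_j)}.$$
Hence, on $\{s_1\le\kappa\}$, the density of the law of $y$ with respect to the law of $s$ is $\exp\sum_jk(s_j)$, where
$$k(s)=\frac{m\epsilon s^2}{2(1+\epsilon s)}-\frac{m+n+1}2\log(1+\epsilon s).$$
This set has probability tending to one under both laws. By (C), the density is uniformly integrable on it.

In $C^1[0,\kappa]$, the function $k$ equals $\frac{\theta m}{2n}s^2$ plus a bounded linear function, up to $o(1)$. Put $x=s/\bar s$. Then $n(\bar s-1)=O_P(1)$, and
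$$\sum_js_j^2=\sum_jx_j^2+2(1+n/m)\,n(\bar s-1)+o_P(1).$$
Using (C) for the remainder, we get
$$\sum_jk(s_j)=\theta\zeta(x)+c_1n(\bar s-1)+c_2+o_P(1),$$
with deterministic bounded $c_1,c_2$. Since $\bar s$ is independent of $x$, integrating it out leaves a constant multiple of $e^{\theta\zeta}$. Normalization and Proposition 1.2 identify the constant as $e^{-\theta^2/2}+o(1)$. ∎

**Proof of Theorem 1.3.** If $\rho=0$, then $\mathbf C$ is distributed as $B$ under $\mu_0$, with $n=N$ and $m=T-1$. Theorem 4.1 with $\Gamma=0$ and $P=0$, Lemma 7.1(1) and (T2) give (1).

Theorem 2.4(2) with $V=0$, Lemma 7.1(1) and (T2) give (2). For (3), use Lemma 7.1(2) with $\epsilon=-(1-\rho)^2/N$ instead, and take a maximal coupling. ∎

**Proof of Corollary 1.4.** We have $s_1=O_P(1)$, $\bar y=1+O_P(1/N)$ and
$$y_i-y_j=\frac{s_i-s_j}{(1-\epsilon s_i)(1-\epsilon s_j)}.$$
This gives the two estimates. They transfer the following results on $s$ to the scaled bulk.

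1. The Tracy–Widom limit of $s_1$ (Johnstone 2001).
2. The limit $\mathrm P(n^2s_n>t)\to e^{-t/2-\sqrt t}$ for $m=n$ (Edelman 1988).
3. The bound $O_P(n^{-1+\epsilon})$ on the Kolmogorov distance to the Marčenko–Pastur law, for $Q\ne1$ (Pillai & Yin 2014).

For the last, removing one eigenvalue changes the distance by $O(1/N)$. So does changing the index or the scale by $O(1/N)$. ∎

**Proof of Corollary 2.5.** By (6.1), $\lambda_1(\mathbf C)/N=1-\tau+o_P(1)=\rho+o_P(1)$. By Theorem 2.4(2) and (T3), the test statistic minus $QV/2$ is asymptotically standard normal. This gives the level and the power.

The eigenvalue laws under $\mathbf R$ and under $\mathbf\Sigma_\rho$ are tilts of one law along one statistic. Their parameters differ by $QV/2\ge0$. So their likelihood ratio is asymptotically a nondecreasing function of $\zeta(x)$, and the Neyman–Pearson lemma gives optimality. ∎

**Proof of Corollary 3.1.** In (6.2), realize $B$ as $NZZ^\top/\operatorname{Tr}ZZ^\top$. Let $B'$ have the same eigenvectors as $B$, and the eigenvalues $y/\bar y$ of Lemma 7.1(2) with $\epsilon=\theta/N$. Then $\|B'-B\|=O_P(1/N)$.

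The eigenvectors are Haar distributed and independent of the eigenvalues. So the law of $B'$ is a $\theta$-tilt of the law of $B$. By (∗) and (T2), the eigenvalues of $\mathbf C$ can be coupled to equal those of (6.2) with $B'$ in place of $B$, with probability tending to one. Weyl's inequality finishes the proof. ∎
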